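# Convex Learning over Large, Well-Connected Directed Graphs with Subquadratic Communication per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $n$ nodes of a known, strongly connected directed graph must transmit to minimize the average of their convex Lipschitz losses on the unit ball of $\mathbb R^d$ to accuracy $\varepsilon$. Local computation is free and randomness is shared. Among bounds that are polylogarithmic in $1/\varepsilon$, the best we know of for general convex losses is $\tilde O(nd^2)$, even on the complete graph. This is $d$ times the cost of averaging one vector per node. We give two protocols that improve on it in large, well-connected networks, without assuming smoothness or strong convexity. If a transmission is heard by all out-neighbors and $\rho$ transmissions carry a message from any node to all others, then $\tilde O(nd+\rho d^2)$ bits suffice. For $\rho\le n/d$ and $\varepsilon\le 1/(64n^2)$ this is optimal up to logarithmic factors, so learning then costs no more than averaging. If each link is charged separately, then $\tilde O(nd^{3/2}+D\,\mathrm{poly}(d))$ bits suffice on every graph of diameter $D$.

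## 1 Introduction

In decentralized learning, node $i$ holds a loss $f_i$ built from its own data, and the nodes cooperate to solve

$$\min_{x\in\mathbb B}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathbb B=\{x\in\mathbb R^d:\|x\|\le1\}.\tag{1}$$

Taheri, Mokhtari, Hassani and Pedarsani [1] combined push-sum with the quantization of differences and treated two problems over directed graphs. For averaging, the error of their method decays geometrically. For smooth convex stochastic learning it is $O(1/\sqrt{nT})$ after $T$ iterations. In both cases every node transmits a quantized vector in every iteration, so their guarantee for learning requires far more bits.

Some of this gap comes from the stochastic gradients, but much of it remains when nodes can use their entire losses. Gradient methods need a number of iterations that is polynomial in $1/\varepsilon$ or in a condition number. Cutting-plane methods need $\tilde O(d)$ iterations, and hence $\tilde O(d^2)$ bits from each node. Averaging needs only $\tilde O(d)$. This leads to a basic question: *must a typical node transmit much more to learn than to average?*

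We show that in large, well-connected networks it need not. Throughout, the graph is known, randomness is shared and local computation is not counted. Our contributions are as follows.

- In the broadcast model of [1], we solve (1) for arbitrary convex Lipschitz losses with $\tilde O(nd+\rho d^2)$ bits in total. Here $\rho$ is the number of transmissions needed to reach all nodes. On the complete graph this improves $\tilde O(nd^2)$ to $\tilde O(nd+d^2)$.
- A standard argument gives a lower bound of $\Omega(nd)$ for $\varepsilon\le1/(64n^2)$. For such $\varepsilon$, the complexity is therefore $\tilde\Theta(nd)$ whenever $\rho\le n/d$.
- With point-to-point messages, we solve (1) on every graph of diameter $D$ with $\tilde O(nd^{3/2}+D\,\mathrm{poly}(d))$ bits. This beats $nd^2$ on sparse graphs as well, once $n/D$ exceeds a fixed polynomial in $d$ and $\log(n/\varepsilon)$.

**Notation.** We assume $n,d\ge2$ and $0<\varepsilon\le1/2$, and put $\Lambda=\log(nd/\varepsilon)$. The notation $\tilde O$ hides powers of $\Lambda$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|u\|_\Sigma^2=u^\top\Sigma u$. We write $F=\sum_if_i$, fix a minimizer $x^\star$ of (1), and put $F^\star=F(x^\star)$. The letters $c,C$ denote positive absolute constants.

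### 1.1 Prior Work

**Quantized decentralized learning.** The method of [1] builds on push-sum [2] and on difference compression [3]. Later work allows arbitrary compression ratios [4] and obtains linear convergence for smooth, strongly convex losses [5]. Recent results treat bidirectional compression [6] and bandwidth-constrained non-convex learning [7]. These guarantees depend polynomially on a condition number or on $1/\varepsilon$.

**Bit complexity of convex optimization.** Tsitsiklis and Luo [8] introduced the problem for two parties. Vempala, Wang and Woodruff [9, Theorem 1.12] gave an $\tilde O(nd^2)$ protocol for general convex programs. The closest work to ours is by Ghadiri et al. [10].

- For sums of convex Lipschitz functions, each depending on all coordinates, their Theorem 1.13 uses $\tilde O(nd^2)$ bits on a shared blackboard.
- With point-to-point messages to a coordinator, they obtain $\tilde O(nd+d^2)$ for least squares and $\tilde O(nd^{3/2}+d^2)$ for well-conditioned linear programs.

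Theorem 5.1 attains their least-squares bound for all convex losses, in the blackboard model. Theorem 5.2 attains the leading term of their linear-programming bound for all convex losses, in the coordinator model, with a larger additive term.

**Techniques.** Our first protocol uses continuous exponential weights [11], reference gradients [12], and sampling of nodes in proportion to a norm [13]. The second draws on constraint sampling [14], inscribed-ellipsoid methods [15], acceleration with ball oracles [16], linear coupling [17], exponential clocks [18], and the use of sketches to locate important constraints [19]. To our knowledge, the dichotomy in Section 4.1 and the smoothing in Section 4.2 are new.

## 2 Network Model

**Assumption 1 (Graph).** The directed graph $\mathcal G$ is strongly connected and known to all nodes. Its diameter is $D$.

**Assumption 2 (Protocols).** Each node knows its own loss and can compute without limit. The nodes share a random string. Messages are self-delimiting bit strings. The earlier messages and the random string determine who speaks next and when the protocol ends. All nodes must output the same point of $\mathbb B$.

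In the *broadcast model*, a message is heard by all out-neighbors of its sender and is counted once. In the *point-to-point model*, it is counted once for each link that it crosses. The cost of a protocol is the total number of bits counted.

The *relay number* $\rho$ is the least integer such that every node is the root of a spanning out-tree with at most $\rho$ non-leaf vertices. The complete graph has $\rho=1$, and its broadcast model is the blackboard model. A graph with a node linked in both directions to all others has $\rho\le2$.

**Example 1.** Suppose all in-degrees are at least $k$. A random choice gives $O((n/k)\log n)$ nodes whose out-neighborhoods cover the graph. Joining a source to them by shortest paths shows that $\rho=O(Dn\log n/k)$.

We will use the following consequence of the standard density and tail bounds for log-concave variables [20, Section 5].

**Proposition 2.1.** There are $c_1\in(0,1)$ and $C_1>0$ such that every centered log-concave real random variable $X$ with standard deviation $\sigma$ satisfies

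$$\mathbb E\,e^{-X_+}\le1-c_1\sigma\quad(\sigma\le1),\qquad\qquad \log\mathbb E\,e^{X}\le C_1\sigma^2\quad(\sigma\le c_1).$$

## 3 Aggregation for Directed Graphs

Fix a root, a shortest-path in-tree to it and a shortest-path out-tree from it. We use three operations.

1. *Summation.* Each node passes the sum over its subtree up the in-tree. Sums of numbers on a common grid are exact.
2. *Weighted selection.* With its partial sum, each node passes one index of its subtree, drawn in proportion to the weights. The root obtains $s=\sum_is_i$ and an index $I$ with $\Pr(I=i)=s_i/s$.
3. *Flooding.* One node delivers a message to all others. This takes at most $\rho$ broadcasts, or $n-1$ point-to-point messages.

### 3.1 Extension to decentralized optimization

A cutting-plane method needs $\tilde O(d)$ subgradients of $F$. Summing each of them costs $\tilde O(nd)$ bits, which gives the $\tilde O(nd^2)$ baseline. Replacing the sum by one sampled term saves a factor $n$ but introduces variance. Subtracting reference gradients removes this variance for smooth losses. For non-smooth losses, subgradients at nearby points can be far apart, so a different argument is needed.

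## 4 Quantized Learning with Sampled Nodes

### 4.1 Broadcast communication

Algorithm 1 works in stages, each of which halves an error bound $\Gamma$. Node $i$ keeps a reference slope $\theta_i$, and the slopes are summed once per stage. All nodes maintain the same log-concave density $\pi$. At the mean of $\pi$, each node measures how far its subgradient is from $\theta_i$, in the norm given by the covariance of $\pi$.

There are two cases. If these differences are small in total, one sampled difference gives a gradient estimate of low variance. If they are large, the sampled difference is a linear function that is large on a constant fraction of $\pi$. By convexity, its positive part at $x^\star$ is small on average, so it serves as a cut.

Put $\kappa=c/\Lambda$ with $c$ small, $J=\lceil d\Lambda/\kappa^2\rceil$, $\beta=8/c_1$ and $\omega=\kappa\varepsilon/(16n)$. Rounding is to a common grid, with Euclidean error at most $\omega$.

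> **Algorithm 1: Sampled Differences over Directed Graphs**
>
> Start with $\Gamma=2n$, $b=0$ and all $\theta_i=0$. Write $\theta=\sum_i\theta_i$. While $\Gamma\ge\varepsilon$:
>
> 1. Let $\pi$ be uniform on $K=\{x\in\mathbb B:|b-\langle\theta,x\rangle|\le2\Gamma\}$.
> 2. Repeat $2J$ times:
>    - All nodes compute the mean $y$ and covariance $\Sigma$ of $\pi$.
>    - Node $i$ computes a rounded subgradient $g_i$ of $f_i$ at $y$ and sets $u_i=g_i-\theta_i$. Its weight $s_i$ is the least positive multiple of $\Gamma/n$ that is at least $\|u_i\|_\Sigma$.
>    - Weighted selection gives $s$ and $I$, which the root floods. Node $I$ floods $u_I$ and $s_I$.
>    - If $s>\beta\Gamma$ (a *steep* step), set $L(x)=\langle u_I,x-y\rangle_+/s_I$.
>    - Otherwise (a *flat* step), set $L(x)=\frac\kappa\Gamma\langle\theta+\frac s{s_I}u_I,\,x-y\rangle$.
>    - Replace $\pi$ by the density proportional to $\pi e^{-L}$.
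> 3. Node $i$ sets $\theta_i$ and $b_i$ to the rounded averages of $g_i$ and $\langle g_i,y\rangle$ over the flat steps. The sums $\theta$ and $b=\sum_ib_i$ are computed and flooded.
> 4. Let $\hat x$ be the average of $y$ over the flat steps, and halve $\Gamma$.
>
> Output $\hat x$. If some $K$ has empty interior or some stage has no flat step, output $0$.

### 4.2 Point-to-point communication

Algorithm 1 floods $\tilde O(d)$ vectors, which is expensive when every link is charged. Our second protocol keeps the geometry at the root and floods only $\tilde O(\sqrt d)$ full vectors. From these, a node has to estimate its own importance. The following smoothing makes that possible.

Let $p=\lceil C\Lambda\rceil$ with $C$ large, and let $m=p^2$. Let $\tau\ge1$ have $\Pr(\tau>t)=t^{-p}$, and let $Z$ be a $d\times m$ standard Gaussian matrix. For a convex Lipschitz function $h$ and matrices $Y\in\mathbb R^{d\times m}$, $S\in\mathbb R^{d\times d}$, define

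$$\varphi_h(x,Y)=\mathbb E_\tau\max_{\|a\|\le1}\frac{h(x+\tau Ya)+h(x-\tau Ya)}2,\qquad \bar h(x,S)=\mathbb E_Z\,\varphi_h(x,SZ).\tag{2}$$

An ordinary Gaussian average of $h$ can be dominated by rare events. In contrast, for $h\ge0$ a single draw of $SZ$ usually determines $\bar h(x,S)$ within a constant factor (Lemma B.1). The nodes therefore never need the matrix $S$. Put $P=\sum_i\bar f_i$.

> **Algorithm 2: Probed Smoothing over Directed Graphs** (details in Appendix B)
>
> The root holds a point $x_0$, a matrix $S_0$ and a parameter $\mu$. While $8\mu d>\varepsilon/2$:
>
> 1. The root floods $x_0$ and a dictionary of $\tilde O(\sqrt d)$ Gaussian vectors with covariance $S_0S_0^\top$. The subgradients at $x_0$ are summed.
> 2. The root approximately minimizes $P(x,S)-\frac\mu2\log|\det S|$ over a bounded set, using $\tilde O(d^{3/4})$ local steps. In each local step:
>    - The root describes probes to all nodes, mostly through dictionary coefficients.
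>    - Each node estimates its weight from the probes.
>    - The root samples a few nodes and optimizes over a small ball with their help.
> 3. The result replaces $(x_0,S_0)$, and $\mu$ is halved.
>
> The root floods the projection of $x_0$ onto $\mathbb B$, rounded within $\mathbb B$.

## 5 Convergence Analysis

The proofs are in the Appendix.

**Assumption 3 (Losses).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz.

Other radii and Lipschitz constants only rescale $\varepsilon$.

**Theorem 5.1 (Broadcast).** Under Assumptions 1–3, the output of Algorithm 1 satisfies $f(\hat x)\le f(x^\star)+\varepsilon$ with probability at least $0.9$. In the broadcast model the algorithm transmits

$$O\big((nd+\rho d^2)\Lambda^5\big)\ \text{bits}.$$

**Remark 1.** A node uses its loss only through subgradients. The network sums $d$-dimensional vectors only $O(\log(n/\varepsilon))$ times, once per stage. In Example 1, the average node transmits $\tilde O(d)$ bits as soon as $k\ge Dd$.

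**Theorem 5.2 (Point-to-point).** Under Assumptions 1–3, the output of Algorithm 2 satisfies $f(\hat x)\le f(x^\star)+\varepsilon$ with probability at least $0.9$. In the point-to-point model the algorithm transmits

$$nd^{3/2}\Lambda^{O(1)}+D\,(d\Lambda)^{O(1)}\ \text{bits}.$$

More precisely, the root exchanges $(d\Lambda)^{O(1)}$ bits with selected nodes. Apart from these, each out-tree link carries $\tilde O(d^{3/2})$ bits and each in-tree link carries $\tilde O(d)$ bits.

**Remark 2.** Both theorems cover convex programs in which node $i$ holds a convex set $K_i\subseteq\mathbb B$, the sets have a common point, and the objective $\langle v,x\rangle$ has $\|v\|\le1$. Minimizing $\langle v,x\rangle+\frac3\varepsilon\sum_i\operatorname{dist}(x,K_i)$ to accuracy $\varepsilon$ gives a point within $\varepsilon$ of every $K_i$ whose value exceeds the optimum by at most $\varepsilon$.

The last result is a standard argument in the manner of [8]. We include it to show when Theorem 5.1 is tight.

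**Theorem 5.3 (Lower bound).** Let $\varepsilon\le1/(64n^2)$. Under Assumptions 1–3, in either model, any protocol that finds an $\varepsilon$-minimizer with probability $2/3$ on every input transmits at least $n(2d/5-1)$ bits in expectation on some input.

**Remark 3.** The upper bounds concern the total over all nodes, and a few nodes may transmit much more than the average. Neither theorem improves on $nd^2$ on a directed ring. The polynomial in Theorem 5.2 has large degree.

## 6 Conclusion and Future Work

For graphs with relay number at most $n/d$, high-accuracy convex learning costs the same number of broadcast bits as averaging, up to logarithmic factors. In sufficiently large graphs of small diameter, $\tilde O(d^{3/2})$ bits per node suffice on average even without broadcast.

These results concern communication only. We have not bounded local running time or run experiments. It remains open whether the exponent $3/2$ can be lowered, and whether the bounds extend to unknown or time-varying graphs.

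# Appendix

## A Proof of Theorem 5.1: Broadcast Communication

Measure the quality of a slope $v$ for node $i$ by

$$e_i(v)=\max_{x\in\mathbb B}\big[f_i(x^\star)-f_i(x)+\langle v,x-x^\star\rangle\big].$$

This function is nonnegative, convex and $2$-Lipschitz. We show that each stage starts with

$$\sum_ie_i(\theta_i)\le\Gamma,\qquad|b-\langle\theta,x^\star\rangle|\le\Gamma.\tag{3}$$

This holds initially, because $e_i(0)\le2$.

A rounded subgradient satisfies $f_i(x)\ge f_i(y)+\langle g_i,x-y\rangle-2\omega$ on $\mathbb B$. Taking $x=x^\star$ gives

$$\langle u_i,x^\star-y\rangle\le e_i(\theta_i)+2\omega.\tag{4}$$

Inserting the same inequality into the definition of $e_i(g_i)$ and summing over $i$ gives

$$\sum_ie_i(g_i)+F(y)-F^\star\le\Delta:=\Big\langle\sum_ig_i,\,y-x^\star\Big\rangle+2n\omega.\tag{5}$$

In particular $\Delta\ge0$ at every step.

**Lemma A.1.** Suppose (3) holds at the start of a stage. With probability $1-O(\kappa)$, the stage ends with $F(\hat x)-F^\star\le\Gamma/4$ and with (3) valid for $\Gamma/2$.

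*Proof.* By (3), the convex set $K$ contains $x^\star$ and has nonempty interior. Each $L$ is convex, so $\pi$ is always log-concave. Let $L_j$ be the function used in step $j$, and define

$$V_j=\log\frac1{\operatorname{vol}K}\int_K\exp\Big(-\sum_{k\le j}\big(L_k(x)-L_k(x^\star)\big)\Big)\,dx .$$

Then $V_0=0$, and a step changes $V$ by $\log\mathbb E_\pi e^{-L}+L(x^\star)$.

Since $\|u_i\|\le4$, $s_i\ge\Gamma/n$ and $\Gamma\ge\varepsilon$, each $L_k$ is $O(n/\varepsilon)$-Lipschitz. Restrict the integral to $x^\star+t(K-x^\star)$ with $t=\varepsilon/(nJ)$. This gives

$$V_{2J}\ge-d\log(nJ/\varepsilon)-C\ge-Cd\Lambda.\tag{6}$$

We now bound the expected change of $V$ in one step, given the past. The type of the step is determined before $I$ is drawn.

*Steep steps.* Under $\pi$, the variable $\langle u_I,x-y\rangle/s_I$ is centered and log-concave. Its standard deviation is $\sigma_I=\|u_I\|_\Sigma/s_I\le1$, and

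$$\mathbb E\,\sigma_I=\frac1s\sum_i\|u_i\|_\Sigma\ge\frac{s-\Gamma}s\ge\frac12 .$$

Proposition 2.1 gives $\mathbb E\log\mathbb E_\pi e^{-L}\le-c_1/2$. By (3) and (4),

$$\mathbb E\,L(x^\star)=\frac1s\sum_i\langle u_i,x^\star-y\rangle_+\le\frac{\Gamma+2n\omega}{\beta\Gamma}\le\frac{c_1}4 .$$

So the expected change is at most $-c_1/4$.

*Flat steps.* The vector $\hat g=\theta+(s/s_I)u_I$ has mean $\sum_ig_i$. The definition of $K$ gives $\|\theta\|_\Sigma\le2\Gamma$, so $\|\hat g\|_\Sigma\le(2+\beta)\Gamma$. By Proposition 2.1, $\log\mathbb E_\pi e^{-L}\le C\kappa^2$. Also $\mathbb E\,L(x^\star)=-(\kappa/\Gamma)(\Delta-2n\omega)$, and $2n\omega\le\kappa\Gamma$. So the expected change is at most $C\kappa^2-\kappa\Delta/\Gamma$.

Let $N$ be the number of steep steps. Summing over all steps and using (6),

$$\frac{c_1}4\,\mathbb EN+\frac\kappa\Gamma\,\mathbb E\sum_{\text{flat}}\Delta\le Cd\Lambda+C\kappa^2J=O(\kappa^2J).$$

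Both random quantities are nonnegative. By Markov's inequality, with probability $1-O(\kappa)$ we have $N\le J$ and $\sum_{\text{flat}}\Delta\le J\Gamma/4$. There are then at least $J$ flat steps, and the average $\bar\Delta$ over them is at most $\Gamma/4$.

Average (5) over the flat steps and use convexity. This gives $F(\hat x)-F^\star\le\Gamma/4$. After rounding, the new slopes satisfy $\sum_ie_i(\theta_i)\le\Gamma/4+2n\omega\le\Gamma/2$.

Before rounding, the new value of $b-\langle\theta,x^\star\rangle$ is $\bar\Delta-2n\omega$. Rounding changes it by at most $2n\omega$, so its absolute value is at most $\Gamma/2$. ∎

There are $O(\Lambda)$ stages. If the constant in $\kappa=c/\Lambda$ is small, all of them succeed with probability at least $0.9$. The last has $\Gamma<2\varepsilon$, so $F(\hat x)-F^\star\le\varepsilon$.

Every transmitted number has $O(\Lambda)$ bits. A step costs $O(n\Lambda+\rho d\Lambda)$ bits, and there are $O(J\Lambda)=O(d\Lambda^4)$ steps. Line 3 costs $O(nd\Lambda)$ bits per stage. This proves the theorem. ∎

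## B Proof of Theorem 5.2: Point-to-Point Communication

**Conventions.** We write poly for $(d\Lambda)^{O(1)}$. "With high probability" means with probability $1-e^{-C\Lambda}$, where $C$ can be taken as large as needed.

Add $2n\operatorname{dist}(x,\mathbb B)$ to $f_1$. The Lipschitz constants now sum to at most $3n$, and

$$F(x)\ge F(\operatorname{proj}_{\mathbb B}x)+n\operatorname{dist}(x,\mathbb B).\tag{7}$$

It therefore suffices to minimize $F$ over $\mathbb R^d$.

Vectors and matrices are transmitted in the original coordinates. Their norms and all relevant Lipschitz constants will be $e^{O(\Lambda)}$. With $O(\Lambda)$ bits per number, rounding thus changes each function value by at most $c\omega$, where in this section $\omega=e^{-C\Lambda}$ with $C$ large. Every approximation below has a tolerance of order at least $\omega$, so we leave rounding implicit. If a size or communication bound would be exceeded, the protocol stops and outputs $0$.

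### B.1 Properties of the smoothing

Let $\xi$ be a standard Gaussian vector. The following facts come from (2) and Jensen's inequality.

- $\bar h$ is jointly convex, $\bar h(x,0)=h(x)$, and $\bar h(x,S)\ge\mathbb E\,h(x+S\xi)\ge h(x)$.
- $\bar h(x,S)$ depends on $S$ only through $SS^\top$, and is nondecreasing in $SS^\top$.
- Adding an affine function to $h$ adds its value at $x$ to $\bar h(x,S)$.

Put $\eta=1/(4p)$ and $\sigma=\eta/8$. For $z=(x,S)$, write $\|z\|^2=\|x\|^2+\|S\|^2$.

**Lemma B.1.** Let $h\ge0$ be convex and Lipschitz.

(a) $\varphi_h(x,tY)\le t^p\varphi_h(x,Y)$ for $t\ge1$.

(b) $\varphi_h(x,SZ)\ge c\,\bar h(x,S)$ with probability at least $0.9$.

(c) $h(x+Su)\le2\,\mathbb E\,h(x+S\xi)$ for $\|u\|\le1/2$.

Suppose also that $z=(x,S)$ with $S$ symmetric and $S\succeq I/8$.

(d) $\bar h(z')\le3\bar h(z)$ whenever $\|z'-z\|\le\eta/16$.

(e) For independent standard Gaussian $\xi,Z,Z'$, with probability at least $2/3$,

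$$c\,\bar h(z)\le\varphi_h(x+\sigma\xi,\ SZ+\sigma Z')\le C\,\bar h(z).$$

*Proof.* (a) The density of $t\tau$ is at most $t^p$ times the density of $\tau$.

(b) Suppose $A=\{Z:\varphi_h(x,SZ)\le t\}$ has Gaussian measure at least $0.1$. It suffices to show that $\bar h(x,S)\le Ct$.

The set $A$ is closed, convex and invariant under right multiplication by orthogonal matrices. Writing $\|\cdot\|_*$ for the nuclear norm, every $U$ with $\|U\|=1$ therefore satisfies

$$\sup_{Z\in A}\langle U,Z\rangle=\sup_{Z\in A}\|U^\top Z\|_*\ge\sup_{Z\in A}\|U^\top Z\|.$$

The variable $\|U^\top Z\|^2$ has mean $m$ and variance at most $2m$. For $m>80$ it exceeds $m/2$ with probability more than $0.9$, so it does so somewhere on $A$. Hence $A$ contains the centered ball of radius $\sqrt{m/2}=p/\sqrt2$.

Let $T=\operatorname{dist}(Z,A)$. Then $Z\in(1+\sqrt2\,T/p)A$, and (a) gives $\varphi_h(x,SZ)\le te^{\sqrt2T}$. The function $T$ is $1$-Lipschitz and vanishes with probability at least $0.1$. Gaussian concentration gives $\mathbb E\,e^{\sqrt2T}\le C$.

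(c) Let $e$ be a unit vector parallel to $u$. The point $u$ lies between the points $\mathbb E[\xi\mid\pm\langle e,\xi\rangle>0]=\pm\sqrt{2/\pi}\,e$. Apply Jensen's inequality and $h\ge0$.

(d) Write $z'=z+(\delta,E)$. By convexity,

$$\bar h(z')\le(1-2\eta)\,\bar h\Big(x,\frac S{1-2\eta}\Big)+\eta\,h(x+\delta/\eta)+\eta\,\bar h(x,E/\eta).$$

By (a), (c) and monotonicity, these terms are at most $2\bar h(z)$, $2\eta\bar h(z)$ and $\eta\bar h(z)$, respectively.

(e) The matrix $SZ+\sigma Z'$ has the law of $S'Z$, where $S^2\preceq S'^2=S^2+\sigma^2I\preceq(1+\eta)^2S^2$. The mean of the quantity in question is therefore at most

$$(1-\eta)\,\bar h\Big(x,\frac{S'}{1-\eta}\Big)+\eta\,\mathbb E\,h(x+\xi/8)\le3\bar h(z).$$

Markov's inequality gives the upper bound with probability at least $0.9$.

In the other direction, convexity and (a) give

$$\bar h(z)\le2\bar h(x+\sigma\xi,S)+\eta\,h\big(x-(1-\eta)\xi/8\big).$$

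The last term has mean at most $\eta\bar h(z)$. So $\bar h(x+\sigma\xi,S')\ge\bar h(z)/4$ with probability at least $1-2\eta$. Now apply (b) conditionally on $\xi$. ∎

### B.2 The outer loop

Call $(x_0,S_0)$ *$\mu$-good* if $S_0$ is invertible and:

- **(G1)** $P(x_0,S_0)\le F^\star+8\mu d$.
- **(G2)** Every $(x,S)$ with $P(x,S)\le F^\star+10\mu d$ has $\|S_0^{-1}S\|\le C_0pd$, where $C_0$ is a large absolute constant.

By (7), $P(x,S)-F^\star\ge n(c\|S\|-1)$. Also $P(0,I)-F^\star\le3n(1+2p\sqrt d)$. So $(0,I)$ is $\mu$-good for $\mu=np$, and the algorithm starts there. It makes $O(\Lambda)$ stages, and at the end (G1) gives $F(x_0)\le F^\star+\varepsilon/2$. Condition (G1) and (7) also keep $\|x_0\|$ and $\|S_0\|$ at most poly.

Fix a stage with a $\mu$-good pair, and put $\mu'=\mu/2$. From now on we use affine coordinates in which this pair is $z_0=(0,I)$. Only the root needs these coordinates. Define

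$$\Phi(x,S)=P(x,S)-\mu'\log\det S\quad\text{on}\quad\mathcal D_\infty=\{(x,S):S=S^\top\succeq I/8\}.$$

This function is convex, and it attains its minimum by (7).

**Lemma B.2.** If $z_1=(x_1,S_1)\in\mathcal D_\infty$ satisfies $\Phi(z_1)\le\min\Phi+\mu'$, then $z_1$ is $\mu'$-good and $\|z_1\|\le R:=17C_0p^2d$.

*Proof.* *Condition (G1).* The point $z^\flat=\frac18z_0+\frac78(x^\star,0)$ lies in $\mathcal D_\infty$ and has $P(z^\flat)\le F^\star+2\mu'd$. Compare $z_1$ with $(z_1+z^\flat)/2$, whose log-determinant is smaller by at most $d\log2$. This gives

$$P(z_1)-F^\star\le2\mu'd+2\mu'd\log2+2\mu'\le5\mu'd.$$

*Condition (G2).* Suppose $P(x,S)\le F^\star+10\mu'd$. Put $t=1/d$ and $T_1=(1-t)S_1+tI$. Multiplying $S$ on the right by an orthogonal matrix, we may assume that $M=T_1^{-1}S$ is symmetric positive semidefinite. The point

$$z'=(1-t)\big((1-t)z_1+tz_0\big)+t(x,S)$$

has $P(z')\le P(z_1)+26\mu'$. Its matrix is $T=T_1((1-t)I+tM)$, and

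$$TT^\top\succeq(1-t)^2(1+7t)^2I/64\succeq I/64 .$$

Replacing $T$ by $(TT^\top)^{1/2}$ thus gives a point of $\mathcal D_\infty$ with the same $P$ and the same determinant. Moreover,

$$\log\det T\ge\log\det S_1+2d\log(1-t)+\log(1+\operatorname{tr}M/d),$$

and $2d\log(1-t)\ge-3$. Near-optimality of $z_1$ gives $\log(1+\operatorname{tr}M/d)\le30$. Hence $\|S_1^{-1}S\|\le(1+7t)\|M\|\le Cd$.

*The norm bound.* Condition (G2) for $z_0$ gives $\|S_1\|\le C_0pd$. To bound $x_1$, consider the pair $(x_1/2,\ x_1e^\top/(16p))$ with $e$ a unit vector.

In (2), its displacement from $x_1/2$ is at most $Xx_1/2$. Here $X=\tau\|g\|/(8p)$, and $g$ is standard Gaussian in $\mathbb R^m$. When $X\le1$, each symmetric average is at most $(f_i(0)+f_i(x_1))/2$. For the remaining event,

$$\mathbb E(X-1)_+\le\mathbb EX^{p/2}\le2^{1-p}.$$

By (7), the two endpoints are at distance at most $2+16\mu d/n$ in the original coordinates. The Lipschitz bound shows that this event adds at most $(6n+48\mu d)2^{-p}\le\mu$. So $P\le F^\star+8\mu d+\mu$ at this pair, and (G2) for $z_0$ gives $\|x_1\|\le16C_0p^2d$. ∎

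It remains to minimize $\Phi$ within $\mu'$ over $\mathcal D=\{z\in\mathcal D_\infty:\|z\|\le R\}$.

Let $h_i\ge0$ be $f_i$ minus a tangent at $x_0$, and let $\theta$ be the sum of the tangent slopes. The root obtains $\theta$ by one summation. Dropping an additive constant,

$$\Phi=H+\psi,\qquad H=\sum_i\bar h_i\ge0,\qquad\psi(x,S)=\langle\theta,x\rangle-\mu'\log\det S.$$

Condition (G1) and Lemma B.1(c), applied to $F-F^\star$, give $\|\theta\|=O(\mu d)$. So the root knows $\psi$, and $|\psi|\le\mu\cdot\mathrm{poly}$ on $\mathcal D$. Also $H(z_0)\le8\mu d$.

### B.3 Minimization by local steps

We first describe an *ideal process*, whose only randomness is a family of shared exponential variables. Put $r=\eta/32$.

For a local step at $z\in\mathcal D$, let $w_i$ be $\bar h_i(z)$ rounded up to a positive multiple of $\omega$, and let $W=\sum_iw_i$. Take fresh independent unit exponentials $E_{ik}$ for $i\le n$ and $k\le s$. Let $i_k$ attain $T_k=\min_iE_{ik}/w_i$, and set

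$$\tilde H=\frac1{\sum_kT_k}\sum_{k=1}^s\frac{\bar h_{i_k}}{w_{i_k}}.$$

**Lemma B.3.** For any $\zeta\ge1/\mathrm{poly}$ there is $s=\mathrm{poly}$ such that, with high probability, $|\tilde H-H|\le\zeta(H(z)+\mu)$ on the ball of radius $r$ around $z$.

*Proof.* The indices $i_k$ are independent with law $w_i/W$, and the $T_k$ are independent exponentials of rate $W$. The convex functions $W\bar h_{i_k}/w_{i_k}$ have mean $H$. By Lemma B.1(d) they take values in $[0,CW]$ on the ball of radius $2r$. They are therefore $CW/r$-Lipschitz on the ball of radius $r$.

Hoeffding's inequality and a net in dimension at most $d+d^2$ show that their average is uniformly within $c\zeta W$ of $H$. Also $s/\sum_kT_k=(1\pm c\zeta)W$ with high probability. Finally, $W\le H(z)+\mu$. ∎

The root can minimize $\tilde H$ plus a known convex function over a known convex subset of this ball, to accuracy $\zeta\mu$. It runs the center-of-gravity method and queries only the $s$ selected nodes, which costs poly bits. This completes a local step.

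**Lemma B.4.** Let $y\in\mathcal D$, and let $\lambda/\mu$ and $\nu/\mu$ lie between $1/\mathrm{poly}$ and poly. Put $\Theta=\Phi+\frac\lambda2\|\cdot-y\|^2$. With high probability, the ideal process finds $z\in\mathcal D$ with $\Theta(z)\le\min_{\mathcal D}\Theta+\nu$ in $\tilde O(1+\|z-y\|)$ local steps. It starts at $y$ and moves by at most $r$ per step.

*Proof.* Let $z^\circ$ be the minimizer and $\Theta^\circ=\Theta(z^\circ)$. The bounds on $\psi$ and $H(z_0)$ give, for some $B=\mathrm{poly}$,

$$H(z)+\mu\le\Theta(z)-\Theta^\circ+B\mu\qquad(z\in\mathcal D).$$

For $\varrho=r,2r,4r,\dots$, minimize $\Theta$ by local steps over the points of $\mathcal D$ within $\varrho$ of $y$, continuing each time from the last iterate. Let $\Theta_\varrho$ be this restricted minimum. Put $e=\Theta(z)-\Theta_\varrho$ and $A=\Theta_\varrho-\Theta^\circ+B\mu$.

Moving a fraction $r/(2\varrho)$ of the way to the restricted minimizer is a feasible local move. By convexity and Lemma B.3, one step therefore replaces $e$ by at most

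$$\Big(1-\frac r{2\varrho}\Big)e+3\zeta(e+A).$$

Initially $e\le e^{O(\Lambda)}\mu$. For any prescribed $\zeta'\ge1/\mathrm{poly}$, a small enough $\zeta$ gives $e\le\zeta'A$ after $O(\varrho\Lambda/r)$ steps. At that point, stop if $\|z-y\|\le\varrho/2$, and otherwise double $\varrho$.

Suppose we stop. Moving a fraction $r/(4R)$ of the way from $z$ to $z^\circ$ stays in the restricted set, so

$$\frac r{4R}\big(\Theta(z)-\Theta^\circ\big)\le e\le\zeta'\big(\Theta(z)-\Theta^\circ+B\mu\big).$$

For small $\zeta'$ this gives $\Theta(z)-\Theta^\circ\le\min\{\nu,\lambda r^2/2\}$. Strong convexity then gives $\|z-z^\circ\|\le r$.

Once $\varrho\ge2(\|z^\circ-y\|+r)$, we have $\Theta_\varrho=\Theta^\circ$. Then $e\le\zeta'B\mu$, so again $\|z-z^\circ\|\le r$, and we stop. Summing the costs over the doublings proves the claim. ∎

**Lemma B.5.** With high probability, the ideal process minimizes $\Phi$ over $\mathcal D$ within $\mu'$. It uses $\tilde O(\sqrt d)$ calls to Lemma B.4 and $\tilde O(d^{3/4})$ local steps in total.

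*Proof.* Let $z^\star$ be a minimizer. Suppose $u_0\in\mathcal D$ has error at most $\Gamma$, where $\mu'\le\Gamma\le\mu\cdot\mathrm{poly}$. This holds for $z_0$ with a known $\Gamma$. Put

$$K=\lceil8\sqrt d\rceil,\qquad a=8/K,\qquad\lambda=\Gamma/(2aR)^2,\qquad v_0=u_0.$$

For $0\le k<K$, let $y_k=(1-a)u_k+av_k$, and obtain $u_{k+1}$ from Lemma B.4 at $y_k$. Then set

$$\delta_k=u_{k+1}-y_k,\qquad v_{k+1}=\operatorname{proj}_{\mathcal D}(v_k+\delta_k/a).$$

By strong convexity, $u_{k+1}$ is within $\sqrt{2\nu/\lambda}$ of the exact minimizer of $\Theta$. It follows that for all $u\in\mathcal D$,

$$\Phi(u_{k+1})\le\Phi(u)+\lambda\langle\delta_k,u-u_{k+1}\rangle+\nu',\qquad\nu'=\nu+2R\sqrt{2\lambda\nu}.$$

Choose $\nu$ so that $K\nu'\le\Gamma/2$. Take $u=(1-a)u_k+az^\star$, so that $u-u_{k+1}=a(z^\star-v_k)-\delta_k$. Write $\gamma_k=\Phi(u_k)-\Phi(z^\star)$. Since projection is nonexpansive,

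$$\gamma_{k+1}-\gamma_k+a\gamma_k+\frac\lambda2\|\delta_k\|^2\le\frac{\lambda a^2}2\big(\|v_k-z^\star\|^2-\|v_{k+1}-z^\star\|^2\big)+\nu'.$$

Summing gives

$$a\sum_{k<K}\gamma_k+\frac\lambda2\sum_{k<K}\|\delta_k\|^2\le2\Gamma.$$

So the average of $u_0,\dots,u_{K-1}$ has error at most $\Gamma/4$. By Cauchy–Schwarz, $\sum_k\|\delta_k\|\le32R/\sqrt K=\tilde O(d^{3/4})$. Repeat this procedure $O(\Lambda)$ times. ∎

### B.4 Simulating the ideal process

**Selecting the nodes.** Suppose each node knows a number $q_i\in[cw_i,Cw_i]$. The sum $Q=\sum_iq_i$ is computed and flooded. Node $i$ declares itself a *candidate* if $E_{ik}/q_i\le C'\Lambda/Q$ for some $k\le s$, where $C'$ is a large constant. The lists of candidates pass up the in-tree, and an empty list costs one bit.

With high probability every $T_k$ is $O(\Lambda/W)$, so every $i_k$ is a candidate. Every candidate has $E_{ik}/w_i=O(\Lambda/W)$ for some $k$. By a Chernoff bound, there are $O(s\Lambda)$ such nodes with high probability. Both events involve only the weights $w_i$ and the exponentials.

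The root sends $z$ to the candidates and receives their weights $w_i$. It then knows exactly the $i_k$ and $T_k$ of the ideal process. The outcome does not depend on the particular values $q_i$.

**Estimating the weights.** By Lemma B.1(e), it suffices to give all nodes $O(\Lambda)$ independent probes

$$(x+\sigma\xi,\ SZ+\sigma Z').\tag{8}$$

Node $i$ takes $q_i$ to be $\omega$ plus the median of $\varphi_{h_i}$ over the probes. With high probability, all $q_i$ lie in the required ranges.

**Transmitting the probes.** The root fixes the $O(\Lambda)$ matrices $Z$ for the whole stage. It *synchronizes* at the start of each call to Lemma B.4, and whenever $z$ is more than $d^{1/4}$ from the last synchronized point $(x_{\rm s},S_{\rm s})$. To synchronize, it floods $x$ and the matrices $SZ$.

At any local step, it remains to convey $x-x_{\rm s}$ and the columns of $(S-S_{\rm s})Z$, each with independent noise $N(0,\sigma^2I)$. There are $\tilde O(1)$ such vectors. With high probability each has norm $O(d^{1/4}\sqrt\Lambda)$.

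Each of these $\tilde O(1)$ slots has its own dictionary $g_1,\dots,g_N$ of standard Gaussian vectors, flooded once per stage. We take $N=\lceil C\sqrt d\,\Lambda/\sigma^2\rceil=\tilde O(\sqrt d)$.

To convey $v=\|v\|e$, with $e$ a unit vector, the root computes $\chi_l=\langle g_l,e\rangle$ and draws a fresh $t\sim N(0,1)$. With high probability $\|\chi\|\ge\|v\|/\sigma+|t|$. In that case the root chooses a unit vector $\alpha\in\mathbb R^N$, depending only on $v$, $\chi$ and $t$, such that

$$\langle\alpha,\chi\rangle=\|v\|/\sigma+t.$$

Otherwise it takes a fixed unit vector $\alpha$. It floods $\alpha$. In the first case the nodes obtain

$$\sigma\sum_l\alpha_lg_l=v+\sigma\Big(te+\sum_l\alpha_l(g_l-\chi_le)\Big).$$

The components $g_l-\chi_le$ are independent of $(\chi,t)$. So if $v$ is independent of the dictionary, the vector in parentheses is standard Gaussian given $v$.

**Reuse of the randomness.** Apply this construction along the trajectory of the ideal process. That trajectory is independent of the matrices $Z$ and of the dictionaries. At each of its steps, the probes therefore agree with independent copies of (8) with high probability.

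A union bound over all nodes and steps shows that every estimate $q_i$ along the ideal trajectory is valid. On this event, induction on the steps shows that the actual protocol follows the ideal trajectory. There are $e^{O(\Lambda)}$ events in all, so the protocol succeeds with probability at least $0.9$.

**Counting the bits.** By Lemma B.5, a stage has $\tilde O(d^{3/4})$ local steps, each of length at most $1$. It therefore has $\tilde O(\sqrt d+d^{3/4}/d^{1/4})=\tilde O(\sqrt d)$ synchronizations. The traffic on each tree link in one stage is as follows.

| Traffic | Tree | Bits per link |
|---|---|---|
| $x_0$, dictionaries and synchronizations | out-tree | $\tilde O(d^{3/2})$ |
| Coefficients $\alpha$ and sums $Q$ | out-tree | $\tilde O(d^{5/4})$ |
| Sum of the tangent slopes | in-tree | $\tilde O(d)$ |
| Sums of the $q_i$ and end-of-list markers | in-tree | $\tilde O(d^{3/4})$ |

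All other traffic runs between the root and candidates. It amounts to poly bits, each crossing at most $D$ links. Summing over the $O(\Lambda)$ stages proves the theorem. ∎

## C Proof of Theorem 5.3: Lower Bound

Let $v_1,\dots,v_n$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, with average $\bar v$. Put $f_i(x)=\langle v_i,x\rangle/2+q(x)$, where $q(x)=\|x\|^2/4$ on $\mathbb B$ and $q(x)=(2\|x\|-1)/4$ outside it. Assumption 3 holds, and $f(x)-f(x^\star)=\|x+\bar v\|^2/4$ on $\mathbb B$. A successful output therefore determines $\bar v$ within distance $1/(4n)$.

Fix $i$, and condition on the random string and the other inputs. The bits sent by node $i$ then form a prefix-free code, and they determine the output of the other nodes. On success they determine $v_i$ within distance $1/4$, and hence all but at most $d/16$ of its signs.

Let $h_2$ be the binary entropy function. By Fano's inequality, the entropy of these bits is at least

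$$\tfrac23\big(1-h_2(1/16)\big)d-1\ge2d/5-1.$$

Their expected length is at least their entropy. Summing over $i$ gives the bound on average over the inputs, and hence for some input. ∎
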